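# The Power Envelope for Nonparametric Tests of Treatment Effect Heterogeneity against Local Shifts, and a U Test That Attains It

Claude

*Autonomous unpublished manuscript*

## Abstract

Dai, Shen and Stern (2021) test whether the difference between independent treated and control outcomes has the same distribution in every stratum of an observational study. We derive the power envelope for this hypothesis against stratum-specific shifts of order $N^{-1/2}$, and attain it by a U test with a data-driven kernel. We assume unconfoundedness, bounded covariates and a correct logistic propensity model. The test controls its asymptotic level uniformly over all outcome distributions and is consistent against every violation of the hypothesis.

If treated outcomes have finite conditional Fisher information, the test is asymptotically maximin among tests that keep their level when the hypothesis fails by $o(N^{-1/2})$ in total variation. For two strata, its one-sided version is asymptotically most powerful in that class. Under further conditions on tails, characteristic functions and conditional densities, both statements hold among all tests that are valid under the exact hypothesis. In balanced randomized experiments with a common symmetric error law whose characteristic function vanishes on no interval, nothing is lost by not knowing that law. Skewness can cause a strict loss.

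*Keywords*: Causal inference, convolution, observational study, semiparametric efficiency, subgroup analysis, U-statistics.

## 1 Introduction

Subgroup analyses in medicine and the social sciences usually begin by testing whether a treatment effect differs between prespecified strata. Such tests compare differences of differences and often have little power. Outcomes such as earnings are also far from normal, so the choice of test statistic matters.

The standard procedure is the likelihood ratio test (LRT) of Gail and Simon (1985). Nonparametric tests for conditional mean effects include those of Crump et al. (2008), Lapenta et al. (2026) and Yu (2026). Another line of work uses four-sample U-statistics (Bhapkar and Gore, 1974; De Neve and Thas, 2017; Dai and Stern, 2020). Dai, Shen and Stern (2021), hereafter DSS, extended that approach to observational studies. In their simulations the U test beats the LRT for heavy-tailed and bimodal errors, and loses for normal and uniform errors. This leaves open how much power is available, and whether one test can obtain it without knowing the outcome distributions.

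For pure location models the answer is classical (Stein, 1956; Beran, 1974; see also Athey et al., 2023). That theory does not apply here. The DSS hypothesis restricts only the convolution of two distributions, so noise may move from one treatment arm to the other. To our knowledge, no efficiency bound for it has been obtained.

In this paper we derive the bound and attain it, assuming unconfoundedness, bounded covariates and a correct logistic propensity model.

* Theorems 1 and 2 give the uniform validity, consistency and local power of a new test. No moments or densities are assumed.
* Theorem 3 is the main technical result. Under a condition on tails, characteristic functions and conditional densities, every first-order solution of the convolution constraints is realized by probability distributions that satisfy them exactly. This can fail when a characteristic function has a zero.
* Theorem 4 shows, under finite Fisher information, that the test is optimal among tests that tolerate $o(N^{-1/2})$ violations of the hypothesis. Under the condition of Theorem 3 it is optimal among all valid tests.
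* Theorem 5 treats balanced randomized experiments in which each arm has the same shape in all strata. There the new test is at least as efficient as both the LRT and the U test, and the bound lies between the two sides of Stam's (1959) inequality.

Several ingredients are borrowed. Efficiency through a growing set of Fourier moments goes back to Feuerverger and McDunnough (1981); see also Carrasco and Florens (2000). Our statistic has the form used by Newey and West (1987). The covariate adjustment follows Robins et al. (1994) and Hahn (1998), and the passage from scores to optimal tests follows Choi et al. (1996). Our lower bound on conditional densities resembles a condition of Bickel et al. (1991).

Section 2 reviews the adjusted U test. Section 3 introduces the new test, and Section 4 proves its optimality. Section 5 compares efficiencies, and Section 6 discusses limitations.

## 2 Review of the Adjusted U Test

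There are $S\ge2$ strata. Let $D_s$ be the treated potential outcome of one subject in stratum $s$ minus the control potential outcome of an independent subject in that stratum. The hypothesis is
$$H_0:\quad D_1,\dots,D_S\text{ have the same distribution}.$$
Note that $D_s$ is not an individual treatment effect.

DSS estimate $\theta^{(p,q)}=P(D_p<D_q)+\frac12P(D_p=D_q)$ by a four-sample U-statistic $U_a^{(p,q)}$, weighted through estimated propensity scores. They reject for large values of $N\sum_{p<q}(U_a^{(p,q)}-\frac12)^2$, where $N$ is the total sample size.

Under $H_0$, write $D$ for a variable with the common distribution function $G$. If $G$ is continuous, the U test is equivalent to first order to comparing estimates of $E\psi(D_s)$ with the kernel $\psi=G$. The LRT corresponds to $\psi(y)=y$. We will optimize over the kernel.

## 3 An Efficient U Test of Treatment Effect Heterogeneity

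### 3.1 Notation and setup

In stratum $s$ we observe $n_s$ independent copies of $O=(X,T,Y)$, where $Y=TY^t+(1-T)Y^c$. The target population is the whole stratum. Throughout we assume:

1. The strata are independent, and $n_s/N\to\lambda_s>0$.
2. In each stratum, $(Y^t,Y^c)$ is independent of $T$ given $X$.
3. In each stratum, $X\in\mathbb R^k$ is bounded, $EXX^\top$ is nonsingular, and $e_s(x)=P(T=1\mid X=x)$ satisfies $\operatorname{logit}e_s(x)=\beta_s^\top x$.

The laws of $(X,T)$ form the *design*, and $P$ denotes the collection of all stratum laws. For $\delta\in\mathbb R^S$, the alternative $P[\delta]$ adds $\delta_s/\sqrt N$ to the treated outcomes in stratum $s$. We fix a level $\alpha<1/2$, and omit the index $s$ when working within one stratum.

Let $w^t=T/e(X)$ and $w^c=(1-T)/(1-e(X))$. A *kernel* is a bounded function $\psi$ with a bounded continuous derivative. For $\omega\in\{t,c\}$ put
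$$\psi^t(y)=E\psi(y-Y^c),\qquad \psi^c(y)=E\psi(Y^t-y),\qquad m^\omega(X)=E\{\psi^\omega(Y^\omega)\mid X\},$$
$$\iota_s(\psi)=\sum_{\omega}\Big[w^\omega\{\psi^\omega(Y)-m^\omega(X)\}+m^\omega(X)-E\psi(D_s)\Big],\qquad V_s(\psi)=E\,\iota_s(\psi)^2. \tag{3.1}$$
For $P$ satisfying $H_0$, the noncentrality that will determine the power envelope is
$$\Lambda(\delta)=\sup_{\psi_1+\dots+\psi_S=0}\ \sum_{s=1}^S\Big\{2\delta_sE\psi_s'(D)-\frac{V_s(\psi_s)}{\lambda_s}\Big\}\in[0,\infty]. \tag{3.2}$$
It vanishes for constant $\delta$. It is positive when $\delta_p\ne\delta_q$, as is seen by taking $\psi_p=-\psi_q$ to be a small multiple of $\arctan$.

Trigonometric polynomials with rational frequencies give the same supremum. To see this, cut off a kernel smoothly, extend it with period $2\pi n$, and take Fejér means. This approximates the kernel and its derivative boundedly and pointwise, and both terms in (3.2) are continuous under such convergence.

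### 3.2 Estimating the distribution of the difference within one stratum

Enumerate the positive rationals as $\xi_1,\xi_2,\dots$ with $\xi_j\le j$, and let $K=\lceil\log N\rceil$. For a complex function $z$, let $\operatorname{vec}(z)\in\mathbb R^{2K}$ list the real and imaginary parts of $z(\xi_1),\dots,z(\xi_K)$. Put $b(y)=\operatorname{vec}(e^{i\xi y})$.

Partition $\mathbb R^k$ into cubic cells of side $N^{-1/(4k)}$. Let $\hat w^\omega$ be the weights computed from the logistic maximum likelihood estimate $\hat\beta$. Let $\hat m^\omega_\xi(x)$ be the $\hat w^\omega$-weighted mean of $e^{i\xi Y}$ in the cell containing $x$, or zero if that cell has no subject in arm $\omega$. With $\mathbb P_n$ denoting the stratum average, define
$$\hat\phi^\omega(\xi)=\mathbb P_n\hat m_\xi^\omega(X),\qquad \hat\eta^\omega(\xi)=\hat w^\omega\{e^{i\xi Y}-\hat m_\xi^\omega(X)\}+\hat m_\xi^\omega(X)-\hat\phi^\omega(\xi),$$
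$$\hat\theta_s=\operatorname{vec}\big(\hat\phi^t\overline{\hat\phi^c}\big),\qquad \hat\eta_s=\operatorname{vec}\big(\overline{\hat\phi^c}\hat\eta^t+\hat\phi^t\overline{\hat\eta^c}\big),\qquad \hat W_s=\mathbb P_n\hat\eta_s\hat\eta_s^\top+K^{-1}I .$$
Let $\hat d$ be the average over strata of $\operatorname{vec}(i\xi\hat\phi^t\overline{\hat\phi^c})$.

The vector $\hat\theta_s$ is a weighted U-statistic with kernel $b$, taken over all treated–control pairs. Because it factorizes, no sampling of pairs is needed. After the logistic fit, these quantities cost $O(N\log^2N)$ operations.

Symbols without hats denote population versions, formed with the true weights and the cell means $m_\xi^\omega=E(e^{i\xi Y^\omega}\mid\text{cell})$. In particular, $\theta_s=Eb(D_s)$, and $d=Eb'(D)$ under $H_0$.

We write $R=O^*(a_N)$ if $P(\|R\|>a_N\log^CN)\to0$ for some $C$, uniformly over all outcome laws with the given design. We call $R$ *negligible* if $R=O^*(N^{-c})$ for some $c>0$.

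**Lemma 1.** *The quantities $\sqrt{n_s}(\hat\theta_s-\theta_s-\mathbb P_n\eta_s)$, $\hat W_s-W_s$ and $\hat d-d$ are negligible.*

*Proof.* The estimate $\hat\beta$ depends only on $(X,T)$, and $\hat\beta-\beta=O^*(N^{-1/2})$. Fix an arm and a frequency, and write $Z=e^{i\xi Y}$. The bounds below come from Markov's inequality. They hold simultaneously for the $K$ frequencies at the cost of a logarithmic factor.

There are $M=O(N^{1/4})$ cells of positive probability $p_j$. With $1_j$ the indicator of cell $j$, put
$$\hat p_j=\mathbb P_n1_j,\qquad \hat q_j=\mathbb P_n\hat w1_j,\qquad \hat r_j=\mathbb P_n\hat w1_j(Z-m_j)=\hat q_j(\hat m_j-m_j).$$
With the true weights, $\hat p_j-p_j$, $\hat q_j-p_j$ and $\hat r_j$ would have mean zero and variance $O(p_j/N)$. Estimating the weights changes them by $O(\|\hat\beta-\beta\|\hat p_j)$. Also $E\sum_j\hat p_j^2/p_j\le1+M/n_s$. Hence
$$A^2:=\sum_j\frac{(|\hat p_j-p_j|+|\hat q_j-p_j|+|\hat r_j|)^2}{p_j}=O^*(N^{-3/4}).$$
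We have $p_j(\hat m_j-m_j)=\hat r_j-(\hat q_j-p_j)(\hat m_j-m_j)$ and $|\hat m_j-m_j|\le2$. Thus $\sum_jp_j|\hat m_j-m_j|^2\le4A^2$. In the identity
$$\hat\phi=\mathbb P_nm+\mathbb P_n\hat w(Z-m)+\sum_j(\hat p_j-\hat q_j)(\hat m_j-m_j),$$
the last sum therefore has modulus at most $2A^2$.

Next, $\hat w=w\{1+v(X)^\top(\hat\beta-\beta)\}+O^*(N^{-1})$ for a bounded Lipschitz function $v$. Since $w(Z-m)$ has mean zero in each cell, $E\{wv(X)(Z-m)\}=O(N^{-1/(4k)})$. Consequently $\sqrt N\,\mathbb P_n(\hat w-w)(Z-m)$ is negligible, and so is $\sqrt N(\hat\phi^\omega-\phi^\omega-\mathbb P_n\eta^\omega)$. Multiplying the expansions for the two arms proves the claims for $\hat\theta_s$ and $\hat d$.

Finally, $\mathbb P_n|\hat m-m|\le2A(\sum_j\hat p_j^2/p_j)^{1/2}$ is negligible, and hence so is $\mathbb P_n\|\hat\eta_s-\eta_s\|$. The entries of both vectors are bounded with probability tending to one. The claim for $\hat W_s$ follows. ∎

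### 3.3 Testing treatment effect heterogeneity in multiple strata

A small shift $\gamma_s$ changes $\theta_s$ by about $\gamma_sd$. We therefore define
$$Q(\theta,\gamma)=\sum_sn_s(\hat\theta_s-\theta-\gamma_s\hat d)^\top\hat W_s^{-1}(\hat\theta_s-\theta-\gamma_s\hat d),\qquad H=\min_\theta Q(\theta,0)-\min_{\theta,\gamma}Q(\theta,\gamma),$$
and set $H=0$ when $\|\hat d\|<1/K$. The *efficient U test* rejects when
$$H>\chi^2_{S-1,1-\alpha}\qquad\text{or}\qquad \max_s\|\hat\theta_s-\hat\theta_1\|>N^{-1/4}. \tag{3.3}$$
The second rule only serves to detect distant alternatives. For $S=2$, the one-sided version replaces the first rule by $\operatorname{sign}(\hat\gamma_2-\hat\gamma_1)\sqrt H>z_{1-\alpha}$, where $\hat\gamma$ minimizes $Q$.

**Theorem 1.** *Fix a design satisfying Assumptions 1–3. Then*
$$\limsup_{N\to\infty}\ \sup_{P\in H_0}P(\text{reject})\le\alpha,$$
*where the supremum is over all outcome laws. At every fixed $P\notin H_0$, the rejection probability tends to one.*

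*Proof.* By Lemma 1, the probability of the second event in (3.3) tends to zero uniformly over $H_0$. If $H_0$ fails, two characteristic functions differ at some $\xi_j$, and this probability tends to one.

Now assume $H_0$, and let $\theta$ be the common value of the $\theta_s$. If $\|d\|<1/(2K)$, then $H=0$ with probability tending to one. Otherwise consider the linear map
$$(\vartheta,\gamma_2,\dots,\gamma_S)\longmapsto\Big(\sqrt{n_s/N}\,W_s^{-1/2}(\vartheta+\gamma_sd)\Big)_{s\le S},\qquad\gamma_1=0 .$$
Let $\mathcal L_1$ be its range, and let $\mathcal L_0$ be its range when $\gamma=0$. Let $\Pi$ be the orthogonal projection onto $\mathcal L_1\ominus\mathcal L_0$, which has dimension $S-1$.

By least squares, $H$ is the squared length of the corresponding estimated projection of $(\sqrt{n_s}\hat W_s^{-1/2}(\hat\theta_s-\theta))_s$. The eigenvalues of $W_s$ and the singular values of the displayed map lie between $K^{-C}$ and $K^C$. Errors in $\hat W_s$ and $\hat d$ are thus amplified by at most a power of $K$. Lemma 1 gives
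$$H=\|\Pi Z_0\|^2+\text{negligible},\qquad Z_0=\big(\sqrt{n_s}\,W_s^{-1/2}\mathbb P_n\eta_s\big)_s . \tag{3.4}$$

The vector $Z_0$ is a sum of independent centered terms of norm $O(K/\sqrt N)$, and its covariance is at most $I$. Take any sequence of null laws, and express $\Pi Z_0$ in orthonormal coordinates. Along a subsequence its covariance converges to some $\Gamma\le I_{S-1}$. By Lindeberg's theorem, $\Pi Z_0\to\mathcal N(0,\Gamma)$ in distribution. The squared length of this limit is stochastically at most $\chi^2_{S-1}$.

For $S=2$, the signed root is asymptotically the single coordinate of $\Pi Z_0$, so the argument also covers the one-sided test. ∎

### 3.4 Local power

Fix $P\in H_0$. Let $\mathcal H$ be the Hilbert space of tuples $a=(a_s(O))_s$ of centered square-integrable functions for which $E(a_s\mid X,T)$ does not depend on $T$. Its inner product is $\langle a,a'\rangle=\sum_s\lambda_sEa_sa_s'$. Put
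$$\iota(\psi)=\big(\iota_s(\psi_s)/\lambda_s\big)_s,\qquad \mathcal V=\overline{\{\iota(\psi):\textstyle\sum_s\psi_s=0\}}\subset\mathcal H,\qquad \Delta_N(a)=N^{-1/2}\sum_{s,i}a_s(O_{si}).$$
Let $\pi(r)$ be the probability that a $\chi^2_{S-1}$ variable with noncentrality $r$ exceeds $\chi^2_{S-1,1-\alpha}$.

**Theorem 2.** *Let $P\in H_0$ satisfy Assumptions 1–3.*

*(a) If $\Lambda(\delta)=\infty$, the power against $P[\delta]$ tends to one.*

*(b) If $\Lambda$ is finite on $\mathbb R^S$, the power against $P[\delta]$ tends to $\pi(\Lambda(\delta))$. Moreover, there is a linear map $\delta\mapsto\ell_\delta^*\in\mathcal V$ with $\|\ell_\delta^*\|^2=\Lambda(\delta)$ such that, under $P$,*
$$H=\sum_{j=1}^{S-1}\Delta_N(\zeta_j)^2+o_p(1), \tag{3.5}$$
*where $\zeta_1,\dots,\zeta_{S-1}$ is an orthonormal basis of its range.*

*Proof.* A characteristic function is nonzero near the origin, so $\|d\|$ is eventually bounded away from zero. Shifting the treated outcomes multiplies $\hat\phi^t$ and $\hat\eta^t$ by $e^{i\xi\delta_s/\sqrt N}$. The second event in (3.3) therefore still has vanishing probability, and (3.4) becomes
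$$H=\|\Pi Z_0+\Pi z_\delta\|^2+\text{negligible},\qquad z_\delta=\big(\sqrt{n_s/N}\,\delta_sW_s^{-1/2}d\big)_s\in\mathcal L_1, \tag{3.6}$$
where $Z_0$ is computed from the unshifted data.

The vectors orthogonal to $\mathcal L_0$ are $y_c=(\sqrt{N/n_s}\,W_s^{1/2}c_s)_s$ with $\sum_sc_s=0$. Among them, $\Pi z_\delta$ maximizes $2y_c^\top z_\delta-\|y_c\|^2$.

Put $\psi_s=c_s^\top b$. Then $c_s^\top\eta_s$ is given by (3.1) with $m^\omega$ replaced by its cell average $\bar m^\omega$. Thus
$$c_s^\top\eta_s=\iota_s(\psi_s)+R_s,\qquad R_s=\sum_\omega(1-w^\omega)(\bar m^\omega-m^\omega).$$
The term $R_s$ is a function of $(X,T)$ with conditional mean zero given $X$, so it is orthogonal to $\iota_s(\psi_s)$. It follows that
$$\Lambda_N:=\|\Pi z_\delta\|^2=\max_{\sum c_s=0}\sum_s\Big[2\delta_sE\psi_s'(D)-\frac N{n_s}\Big\{V_s(\psi_s)+ER_s^2+\frac{\|c_s\|^2}K\Big\}\Big]. \tag{3.7}$$

Dropping the last two terms gives $\limsup\Lambda_N\le\Lambda(\delta)$. For fixed trigonometric polynomials with rational frequencies, those two terms tend to zero, because the cells shrink and $K\to\infty$. Hence $\Lambda_N\to\Lambda(\delta)$. Since $\|\Pi Z_0\|=O_p(1)$, part (a) follows.

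Suppose now that $\Lambda$ is finite. At the maximizer of (3.7), the quadratic part equals $\Lambda_N$ and so is bounded. Comparing (3.7) with (3.2) then shows that $ER_s^2+\|c_s\|^2/K\to0$, and that the maximizers $\psi^{(N)}$ form a maximizing sequence for (3.2).

By the parallelogram identity, $\iota(\psi^{(N)})$ converges in $\mathcal H$. Its limit $\ell_\delta^*$ is linear in $\delta$ and has squared norm $\Lambda(\delta)$. Furthermore,
$$(\Pi z_\delta)^\top Z_0=N^{-1/2}\sum_{s,i}\frac N{n_s}c_s^\top\eta_s(O_{si})=\Delta_N(\ell_\delta^*)+o_p(1).$$
Choose $\delta^j$ with $\ell^*_{\delta^j}=\zeta_j$. The vectors $\Pi z_{\delta^j}$ form an asymptotically orthonormal basis of the range of $\Pi$. Now (3.4) gives (3.5), and (3.6) gives the limiting power. ∎

## 4 Optimality

### 4.1 Perturbations that preserve the null hypothesis

Consider sequences $P_N$ with the same propensity scores and covariate support as $P$. We say that $P_N$ has *score* $a\in\mathcal H$ if, in each stratum, the laws of $O$ satisfy
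$$\int\Big\{\sqrt N\big(\sqrt{dP_{s,N}}-\sqrt{dP_s}\big)-\tfrac12a_s\sqrt{dP_s}\Big\}^2\to0 .$$

Write $a_s=a^0(X)+Ta^t(X,Y)+(1-T)a^c(X,Y)$, where $a^t$ and $a^c$ are conditionally centered. If these functions are bounded, we obtain the score $a$ by tilting the law of $X$ by $1+a^0/\sqrt N$ and the conditional outcome laws by $1+a^\omega/\sqrt N$. Bounded elements are dense in $\mathcal H$. A diagonal argument therefore shows that every $a\in\mathcal H$ is a score.

The law of $Y^\omega$ is $F^\omega(B)=E\{w^\omega1(Y\in B)\}$, and the weights are bounded. Along a sequence with score $a$, this law changes in total variation by $N^{-1/2}u^\omega+o(N^{-1/2})$, where
$$u^\omega(B)=E\{a_sw^\omega1(Y\in B)\}. \tag{4.1}$$
The first-order change in the law of $D_s$ is thus
$$\dot G_s=u_s^t*\check F_s^c+F_s^t*\check u_s^c,$$
where the check denotes reflection. It satisfies $\int\psi\,d\dot G_s=E\,a_s\iota_s(\psi)$.

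Consequently, $a\in\mathcal V^\perp$ if and only if $\dot G_1=\dots=\dot G_S$. Equivalently, the laws of the $D_s$ under $P_N$ differ by $o(N^{-1/2})$ in total variation. We call such sequences *nearly null*.

A test of $H_0$ is only required to keep its level on exactly null sequences, and these can have fewer scores. For example, take a randomized experiment in which every arm has the same symmetric density $f$, with $\int f(y)\cos(\xi_0y)\,dy=0$. Let $u_1^t=-u_1^c=f(y)\cos(\xi_0y)$, and give the other strata score zero. Then every $\dot G_s$ vanishes. However, along any sequence with this score,
$$Ee^{i\xi_0D_1}\sim-N^{-1}\Big\{\int f(y)\cos^2(\xi_0y)\,dy\Big\}^2,\qquad Ee^{i\xi_0D_2}=o(N^{-1}).$$
No such sequence satisfies $H_0$. The following condition excludes this behavior.

**Condition T.** In each stratum and arm, the potential outcome has a density $f$ and a conditional density $p(y\mid x)\ge c_0f(y)$, where $c_0>0$. In addition, for some $C$, one of the following holds for all these densities and all $y,z,\xi$.

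* (T1) $f(y+z)\le C(1+|z|)^Cf(y)$, and $Ee^{i\xi D}\ne0$.
* (T2) $f(y+z)\le Ce^{C|z|}f(y)$, $f$ has a finite mean, and $|Ee^{i\xi D}|\ge C^{-1}e^{-C|\xi|}$.

In a randomized experiment without covariates, Student, Cauchy, logistic and Laplace errors all satisfy Condition T. So does any error law with a nonvanishing characteristic function, after an arbitrarily small Cauchy noise is added. The strata need not factor $G$ in the same way.

**Theorem 3.** *If $P\in H_0$ satisfies Assumptions 1–3 and Condition T, then every $a\in\mathcal V^\perp$ is the score of a sequence that satisfies $H_0$ exactly.*

*Proof.* Replace $Y^c$ by $-Y^c$, so that $D_s$ has density $f_s^t*f_s^c$. Write
$$\epsilon=N^{-1/2},\qquad \phi_u(\xi)=\int e^{i\xi y}u(y)\,dy,\qquad\|u\|_f^2=\int \frac{u^2}f,\qquad u^\#(y)=\sup_{|z|\le1}|u(y+z)| .$$
By a diagonal argument, it suffices to construct exactly null sequences whose scores are arbitrarily close to $a$.

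*Step 1: an exact signed solution.* The measures (4.1) have densities $u$ with $u/f=E(a^0+a^\omega\mid Y^\omega)$. Hence $\int u=0$ and $\|u\|_f\le C\|a\|$. Dividing the Fourier transform of $\dot G_s$ by $Ee^{i\xi D}$ shows that
$$\phi_{u_s^t}/\phi_{f_s^t}+\phi_{u_s^c}/\phi_{f_s^c}\quad\text{does not depend on }s. \tag{4.2}$$

Under (T1), let $\chi$ be a real even Schwartz function with integral one and compactly supported Fourier transform. Under (T2), let $\chi$ be the standard normal density. Put $\chi_h=h^{-1}\chi(\cdot/h)$ and $v=u*\chi_h$.

Let $B(z)$ be the bound on $f(y+z)/f(y)$ in Condition T. Then $\|u(\cdot-z)\|_f^2\le B(z)\|u\|_f^2$. Translation is continuous in this norm, because continuous functions of compact support are dense. Minkowski's inequality and dominated convergence give
$$\|v-u\|_f\to0\quad(h\to0),\qquad \|v^\#\|_f\le\|u\|_f\int\chi_h^\#\sqrt B<\infty .$$

The ratio $\phi_{\chi_h}/\phi_f$ is the Fourier transform of an integrable function $\kappa$. Under (T2), this holds because the ratio and its derivative are square integrable. Under (T1), it follows from Wiener's lemma (Katznelson, 2004, Chapter VIII): on a compact set where $\phi_f\neq0$, the function $1/\phi_f$ agrees with the transform of an integrable function.

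Put $\mu=u*\kappa$. This function is real and integrable, with $\int\mu=0$ and $f*\mu=v$. By (4.2), $\mu_s^t+\mu_s^c$ does not depend on $s$. Define
$$\tilde f=f*\sum_{j\ge0}\frac{\epsilon^j\mu^{*j}}{j!},$$
where $\mu^{*0}$ is the unit mass at zero. Then $\int\tilde f=1$. The transform of $\tilde f_s^t*\tilde f_s^c$ is $Ee^{i\xi D}\exp(\epsilon\phi_{\mu_s^t+\mu_s^c})$, which does not depend on $s$. However, $\tilde f$ may take negative values.

*Step 2: restoring positivity by a common convolution.* Fix $h$ and an arm, and let $c=c_0/2\le1/2$. We have $\tilde f_s=f_s+\epsilon v_s+\epsilon^2r_{s,\epsilon}$, where
$$r_{s,\epsilon}^\#\le r_s:=v_s^\#*\sum_{j\ge2}\frac{|\mu_s|^{*(j-1)}}{j!}\in L^1 .$$
Put $c_1=c/\{4B(1)\}$ and
$$\rho_s=\big(\epsilon v_s^\#+\epsilon^2r_s-2c_1f_s\big)_+ .$$
Then
$$\epsilon^{-2}\rho_s\le\frac{(v_s^\#)^2}{c_1f_s}\,1\{\epsilon v_s^\#>c_1f_s\}+r_s\,1\{\epsilon^2r_s>c_1f_s\}.$$
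Since $f_s>0$, dominated convergence gives $\int\rho_s=o(\epsilon^2)$.

For $|z|\le1$ we have
$$\rho_s(y-z)\ge\big(|\tilde f_s(y)-f_s(y)|-cf_s(y)/2\big)_+ .$$
Let $c_2=\min_s\int_{-1}^1f_s$ and $\rho=(2/c_2)\sum_s\rho_s$. Integrating the last inequality against $f_s(z)$ yields
$$\tilde f_s\ge(1-c/2)f_s-\tfrac12\rho*f_s\ge(1-c/2)(f_s-\rho*f_s). \tag{4.3}$$

For large $N$ we have $\|\rho\|_1<1$, so
$$\nu=(1-\|\rho\|_1)\sum_{j\ge0}\rho^{*j}$$
is a probability measure. It is the same for all strata. When (4.3) is convolved with $\nu$, the right side telescopes. For large $N$ this gives
$$f_{s,\epsilon}:=\nu*\tilde f_s\ge(1-\|\rho\|_1)(1-c/2)f_s\ge(1-c)f_s. \tag{4.4}$$
Thus $f_{s,\epsilon}$ is a probability density, and $\|f_{s,\epsilon}-\tilde f_s\|_1=o(\epsilon^2)$. After doing this in both arms, $f^t_{s,\epsilon}*f^c_{s,\epsilon}$ still does not depend on $s$.

*Step 3: including the covariates.* Choose a bounded $\bar a\in\mathcal H$ close to $a$. Tilt the covariate law by $1+\epsilon\bar a^0$ and the conditional densities by $1+\epsilon\bar a^\omega$. In each stratum and arm, the resulting marginal density is $\bar f_\epsilon=f+\epsilon\bar u+\epsilon^2\bar r$. Here $\bar u/f$ and $\bar r/f$ are bounded, and $\|\bar u-u\|_f\le C\|\bar a-a\|$.

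Keep the tilted covariate law, but use the conditional densities
$$p_\epsilon(y\mid x)=p(y\mid x)\{1+\epsilon\bar a^\omega(x,y)\}+f_\epsilon(y)-\bar f_\epsilon(y).$$
They integrate to one. They are nonnegative for large $N$, by (4.4) and $p\ge2cf$. Their marginal density is exactly $f_\epsilon$, so $H_0$ holds.

It remains to find the score. Relative to $dP_X\,dy$, the joint density of $(X,Y^\omega)$ is
$$q_\epsilon=p+\epsilon\dot q+R_\epsilon,\qquad \dot q=p(\bar a^0+\bar a^\omega)+v-\bar u .$$
Here $\int\dot q^2/p<\infty$ and $|R_\epsilon|\le\epsilon^2(R+o_\epsilon)$, where $R$ is integrable and $o_\epsilon\to0$ in $L^1$. Therefore
$$\epsilon^{-2}(\sqrt{q_\epsilon}-\sqrt p)^2\le\epsilon^{-2}\min\Big\{\frac{(q_\epsilon-p)^2}p,\ |q_\epsilon-p|\Big\}\le\frac{4\dot q^2}p+2R+2o_\epsilon .$$
Apply dominated convergence along subsequences on which $\sum\|o_\epsilon\|_1<\infty$. Every subsequence contains one of these, so $(\sqrt{q_\epsilon}-\sqrt p)/\epsilon\to\dot q/(2\sqrt p)$ in $L^2$.

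The score is thus $\bar a+(v-\bar u)/p$ in each arm. Its distance from $a$ is at most $\|\bar a-a\|+c_0^{-1/2}\sum\|v-\bar u\|_f$, where the sum runs over strata and arms. This tends to zero as $h\to0$ and $\bar a\to a$. ∎

### 4.2 The power envelope

**Condition I.** In each stratum, $Y^t$ has a conditional density $p^t(y\mid x)$ that is absolutely continuous in $y$, and $E\{\partial_y\log p^t(Y^t\mid X)\}^2<\infty$.

**Theorem 4.** *Let $P\in H_0$ satisfy Assumptions 1–3 and Condition I. Then $\Lambda$ is finite. Let $\mathcal C$ be the class of nearly null sequences at $P$. If Condition T also holds, $\mathcal C$ may instead be the subclass of sequences that satisfy $H_0$ exactly.*

*Let $\varphi_N$ be any tests with $\limsup E_{P_N}\varphi_N\le\alpha$ for every $(P_N)\in\mathcal C$.*

*(a) For every $\delta$,*
$$\limsup_N E_{P[\delta]}\varphi_N\le1-\Phi\big(z_{1-\alpha}-\sqrt{\Lambda(\delta)}\big).$$

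*(b) For every $r>0$,*
$$\inf_{(P_N)\in\mathcal C,\ \Lambda(\delta)=r}\ \liminf_N E_{P_N[\delta]}\varphi_N\le\pi(r).$$

*(c) Along every $P_N[\delta]$ with $(P_N)\in\mathcal C$, the efficient U test has limiting rejection probability $\pi(\Lambda(\delta))$. It therefore meets the level requirement and attains (b). For $S=2$, its one-sided version meets the level requirement and attains (a) for all $\delta_2>\delta_1$.*

*Proof.* By Condition I, $P[\delta]$ has score $\ell_\delta=(-\delta_sT\,\partial_y\log p_s^t(Y\mid X))_s$. Integration by parts gives
$$\langle\ell_\delta,\iota(\psi)\rangle=\sum_s\delta_sE\psi_s'(D).$$
Hence (3.2) is the squared norm of the projection of $\ell_\delta$ onto $\mathcal V$. So $\Lambda$ is finite, and this projection is $\ell_\delta^*$.

Translation is an isometry on square roots of densities and is continuous in $L^2$. Thus, if $P_N$ has score $a$, then $P_N[\delta]$ has score $a+\ell_\delta$. For either choice of $\mathcal C$, the set of scores of its members is $\mathcal V^\perp$; for the smaller class this is Theorem 3.

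We use local asymptotic normality (van der Vaart, 1998, Lemma 25.14 and Example 6.7). A sequence with score $a$ is contiguous to $P$, with log likelihood ratio $\Delta_N(a)-\|a\|^2/2+o_p(1)$. Along it, $\Delta_N(a')$ converges in distribution to $\mathcal N(\langle a,a'\rangle,\|a'\|^2)$, jointly for finitely many $a'$.

(a) Choose a sequence in $\mathcal C$ with score $\ell_\delta-\ell_\delta^*$. Under this sequence, the log likelihood ratio of $P[\delta]$ against it converges to $\mathcal N(-\Lambda(\delta)/2,\Lambda(\delta))$. The Neyman–Pearson lemma gives the bound.

(b) For each $\delta$, choose a sequence in $\mathcal C$ with score $\ell_\delta^*-\ell_\delta$. Then $P_N[\delta]$ has score $\ell_\delta^*$. Consider testing $P$ against a finite mixture of these alternatives with $\Lambda(\delta)=r$. The likelihood ratio converges to that for testing $\mathcal N(0,I_{S-1})$ against a mixture of normals with means on the sphere of radius $\sqrt r$.

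For the uniform mixture on that sphere, the most powerful test is the chi-square test, with power $\pi(r)$. Finite mixtures approximate the uniform mixture in total variation. So for each $\varepsilon>0$, some finite mixture has limiting average power at most $\pi(r)+\varepsilon$. This proves (b).

(c) By contiguity, (3.5) holds along $P_N[\delta]$, and the second event in (3.3) has vanishing probability. The limiting mean of $\Delta_N(\zeta_j)$ is $\langle a+\ell_\delta,\zeta_j\rangle=\langle\ell_\delta^*,\zeta_j\rangle$. The squares of these means sum to $\Lambda(\delta)$.

For $S=2$, the proof of Theorem 2 shows that the signed root equals $\Delta_N(\zeta_1)+o_p(1)$, with $\zeta_1$ a positive multiple of $\ell^*_{(0,1)}$. Its limiting mean is $\sqrt{\Lambda(\delta)}$ when $\delta_2\ge\delta_1$. ∎

## 5 Efficiency Comparisons

We now take a randomized experiment without covariates, with $e_s=1/2$. We assume that the treated and control laws equal $F^t$ and $F^c$ in every stratum, up to location. Define
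$$J=\sup_\psi\big\{2E\psi'(D)-\operatorname{Var}\psi^t(Y^t)-\operatorname{Var}\psi^c(Y^c)\big\}. \tag{5.1}$$
By homogeneity, the infimum of $V_s(\psi)$ subject to $E\psi'(D)=x$ is $2x^2/J$. It is approached for all $x$ by multiples of the same kernels. Maximizing (3.2) over $x_1+\dots+x_S=0$ gives
$$\Lambda(\delta)=\frac J2\sum_s\lambda_s(\delta_s-\bar\delta)^2,\qquad\bar\delta=\sum_s\lambda_s\delta_s .$$

Let $I(F)$ be the Fisher information for location, and let $g$ be the density of $D$. For two strata, the LRT, the U test, and the parametric test that knows both shapes have noncentralities of the same form, with $J$ replaced respectively by
$$J_{\rm LRT}=\frac1{\operatorname{Var}D},\qquad J_U=\frac{(\int g^2)^2}{\operatorname{Var}G^t(Y^t)+\operatorname{Var}G^c(Y^c)},\qquad J_0=\Big\{\frac1{I(F^t)}+\frac1{I(F^c)}\Big\}^{-1}.$$
These standard formulas require, in turn, a finite variance, a square-integrable $g$, and finite information. Their ratios are Pitman efficiencies.

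**Theorem 5.** *In the setting of this section, the following hold.*

*(a) $J_{\rm LRT}\le I(G)\le J\le J_0$. If $0<\operatorname{Var}D<\infty$, then $J=J_{\rm LRT}$ if and only if $D$ is normal.*

*(b) If $g\in L^2$, then $\frac{108}{125}J_{\rm LRT}\le J_U\le J$. The constant is sharp.*

*(c) Suppose both arms have the same symmetric law $F$, whose characteristic function vanishes on no interval. Then $J=J_0=I(F)/2$, also when $I(F)=\infty$.*

*(d) Suppose both arms have the same density $f$, with $\log f$ Lipschitz, and Condition T holds. Then $J=J_0$ if and only if the Kullback–Leibler divergence*
$$L(z)=\int f(y)\log\frac{f(y)}{f(y+z)}\,dy$$
*is an even function of $z$.*

*Proof.* We use the variational formula of Huber (1964). For every law $F$, it gives $I(F)=\sup_\psi\{2E_F\psi'-\operatorname{Var}_F\psi\}$, where $\psi$ ranges over kernels.

(a) The first inequality is the Cramér–Rao inequality, with equality at finite positive variance only for normal $D$. The second follows from the projection bound
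$$\operatorname{Var}\psi^t(Y^t)+\operatorname{Var}\psi^c(Y^c)\le\operatorname{Var}\psi(D). \tag{5.2}$$
For the third, note that $E\psi'(D)=E(\psi^t)'(Y^t)=-E(\psi^c)'(Y^c)$. Hence $\operatorname{Var}\psi^\omega(Y^\omega)\ge\{E\psi'(D)\}^2/I(F^\omega)$ in each arm, which gives $J\le J_0$. If $D$ is normal, both arms are normal or degenerate by Cramér's decomposition theorem, and then $J_0=J_{\rm LRT}$.

(b) Taking $\psi=G$ in (5.2) gives $J_U\ge12(\int g^2)^2$. Hodges and Lehmann (1956) showed that $12\operatorname{Var}(D)(\int g^2)^2\ge108/125$, with equality for the parabolic density. Both inequalities are equalities when $Y^t$ has that density and $Y^c$ is constant.

For $J_U\le J$, insert multiples of $G*\chi_h$ in (5.1), with $\chi$ the normal density. As $h\to0$, we have $G*\chi_h\to G$ uniformly and $\int g\,(g*\chi_h)\to\int g^2$.

(c) Center $F$ at zero. Then $\psi^c(y)=\psi^t(-y)$, so the objective in (5.1) equals $2E(\psi^t)'-2\operatorname{Var}\psi^t$. The map $\psi\mapsto\psi^t$ multiplies $e^{i\xi y}$ by the characteristic function of $F$. Its range therefore contains all trigonometric polynomials with frequencies in a dense set. By continuity in the frequencies and the approximation in Section 3.1, the supremum is $I(F)/2$.

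(d) First let $f$ be any common density with finite information, and put $\ell=-f'/f$. The objective in (5.1) is concave and invariant under $\psi\mapsto-\psi(-\cdot)$, so odd kernels suffice. For odd $\psi$ we have $\psi^c=-\psi^t$ and $E\psi^t=0$. The objective then equals $2E\ell\psi^t-2E(\psi^t)^2$.

A function $u/f\in L^2(f)$ is orthogonal to all these $\psi^t$ exactly when $u*\check f$ is even. Therefore
$$2J=\min\big\{\|f'-u\|_f^2:\ \|u\|_f<\infty,\ \phi_u\overline{\phi_f}\text{ is real}\big\}. \tag{5.3}$$
Thus $J=J_0$ if and only if $\int\ell u=0$ for every $u$ allowed in (5.3).

Under the assumptions of (d), the function $L'(z)=\int f(y)\ell(y+z)\,dy$ is bounded. The choice $u=f(\cdot-z)+f(\cdot+z)$ is allowed, and gives $\int\ell u=L'(z)+L'(-z)$. This proves necessity.

Conversely, Step 1 of the proof of Theorem 3 approximates every allowed $u$ by functions $f*\mu$ with $\mu$ integrable. These $\mu$ are even, since their transforms are real. If $L$ is even, then $\int\ell\,(f*\mu)=\int L'\mu=0$. This proves sufficiency. ∎

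Part (c) covers the four error laws simulated by DSS: normal, uniform, $t_4$ and a bimodal normal mixture. For uniform errors $J=\infty$, so the power against every nonconstant root-$N$ shift tends to one. For the other three laws, the test matches the parametric test that knows the error law, whether or not Condition T holds.

The gain over the U test can be large. For the errors $\frac12\mathcal N(-a,1)+\frac12\mathcal N(a,1)$, condition on the mixture components and let $a\to\infty$. Then $I(F)\to1$, and
$$\int g^2\to\frac{3/8}{\sqrt{8\pi}},\qquad \operatorname{Var}G^\omega(Y^\omega)\to\Big(\frac38\Big)^2\Big\{\frac14+\frac{\arcsin(1/4)}{2\pi}\Big\}.$$
Hence $J/J_U\to2\pi+4\arcsin(1/4)\approx7.3$. With well separated modes, the U test asymptotically needs about seven times as many subjects.

Formula (5.3) also quantifies the cost of skewness.

**Corollary 1.** *If both arms have the gamma density with shape $p$, then*
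$$\frac J{J_0}=1\quad(2<p\le4),\qquad\qquad\frac J{J_0}=\frac{(p-1)(p-2)}{(p-3)(p+2)}<1\quad(4<p\le8).$$

*Proof.* Take the scale to be one. Any $u$ allowed in (5.3) is integrable and vanishes on $(-\infty,0)$. Hence $\phi_u/\phi_f=\phi_u(\xi)(1-i\xi)^p$ is analytic with polynomial growth in the upper half-plane. It is continuous up to the real axis and real there. By Schwarz reflection and Liouville's theorem, it is a polynomial.

This polynomial is even because $u$ is real. Its degree is below $p$ by the Riemann–Lebesgue lemma. So $u$ is a linear combination of derivatives $f^{(2j)}$ with $2j<p$. The behavior at zero shows that $\|u\|_f<\infty$ exactly when the highest of these satisfies $4j<p$.

The function $f$ is orthogonal to its derivatives in this norm, which settles the case $p\le4$. For $4<p\le8$, only $f''$ can reduce the norm in (5.3). Integration by parts gives
$$\|f'\|_f^2=\frac1{p-2},\qquad\int\frac{f'f''}f=\frac2{(p-2)(p-3)},\qquad\|f''\|_f^2=\frac{2(p+2)}{(p-2)(p-3)(p-4)} .$$
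Projecting $f'$ onto $f''$ gives $J/J_0=1-2(p-4)/\{(p-3)(p+2)\}$, which is the stated ratio. ∎

## 6 Discussion

The LRT and the U test each compare strata through one kernel. Under the conditions of Theorem 4, learning the kernel from the data recovers all the local power that the DSS hypothesis allows. The level remains asymptotically controlled uniformly over outcome distributions.

We have not determined the envelope under the exact hypothesis at every distribution. Outside Condition T and the cases where $J=J_0$, optimality is proved only among tests that keep their level on nearly null sequences. The example in Section 4.1 shows that zeros of characteristic functions impose nonlinear restrictions on the scores, so the answer may differ there.

The results are asymptotic, and the tuning constants were chosen to simplify the proofs. Their finite-sample performance has not been studied. We have not treated misspecified propensity models, trimming or other target populations. Finally, the U test of Dai and Stern (2020) also applies when effects are equal constant shifts but the error laws differ between strata. That situation generally lies outside $H_0$, and the test proposed here is not designed for it.
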